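# A Short Proof of the Regret Bound for Disagreement-Regularized Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound of Brantley, Sun and Henaff (2020) for Disagreement-Regularized Imitation Learning (DRIL). Each of the two lemmas in the original analysis is replaced by one inequality at a single state, and the reduction from imitation error to regret is proved directly. The argument improves the bound from $3u\kappa\epsilon T$ to $2u\kappa\epsilon T$, and we show by example that the constant 2 is optimal.

## 1 Introduction

A policy trained on an expert's demonstrations is evaluated on the states reached by its own actions. Because of this mismatch, a supervised error of $\epsilon$ can cause regret of order $\epsilon T^2$ over $T$ steps (Ross & Bagnell, 2010). DRIL counters the effect by charging the learner wherever an ensemble of cloned policies disagrees. The main theorem of Brantley et al. (2020, Theorem 3) bounds its regret by $3u\kappa\epsilon T$, where $u$ bounds the cost of one mistake and $\kappa$ is a coverage coefficient.

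The original proof takes more than forty displayed lines, in addition to a cited theorem of Ross et al. (2011). In this work, we prove the bound in four displays, with the cited step included. We keep the original strategy of comparing the learner with the expert through the training objective, and make two changes.

- **Bounding the on-policy error.** The original splits both this error and the uncertainty cost along a set of states, estimates the pieces, then rescales and recombines them. We observe that the inequality already holds state by state, so no cost needs to be decomposed.
- **Bounding the expert's objective.** The original bounds the ensemble variance by two error terms and controls the second by Cauchy–Schwarz. A variance is at most the mean squared distance to any point, so the second term and its estimate are unnecessary. Dropping them gives the optimal constant.

## 2 Preliminaries

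The setting is an MDP with horizon $T$, states $\mathcal S$, discrete actions $\mathcal A$, costs $C(s,a)\in[0,1]$, a policy class $\Pi$ and an expert $\pi^\star$. Let $d_\pi$ be the state distribution of $\pi$, averaged over the $T$ steps. If $\mathcal S$ is uncountable, read $d_\pi$ as a density and sums over states as integrals.

Let $J_{\rm C}(\pi)$ be the expected total cost of an episode. Our bound for the total cost implies the same bound for the average cost per step. The imitation error at a state is the total variation distance

$$\ell_\pi(s)=\sum_a\big(\pi(a|s)-\pi^\star(a|s)\big)_+=\max_{B\subseteq\mathcal A}\big|\pi(B|s)-\pi^\star(B|s)\big|\in[0,1].$$

Its averages under the learner and under the expert are

$$J_{\exp}(\pi)=\mathbb E_{s\sim d_\pi}[\ell_\pi(s)],\qquad J_{\rm BC}(\pi)=\mathbb E_{s\sim d_{\pi^\star}}[\ell_\pi(s)].$$

Let $Q_t(s,a)$ be the expected cost from step $t$ onward of playing $a$ in $s$ and then following $\pi^\star$. The original theorem assumes $Q_t(s,a)-Q_t(s,\pi^\star)\le u$ at the states the learner can reach. That is, replacing the expert's action costs at most $u$:

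$$Q_t(s,a)-Q_t(s,a^\star)\le u\qquad\text{for all }a\text{ and all }a^\star\text{ with }\pi^\star(a^\star|s)>0.\tag{1}$$

This is how the hypothesis is used in the proof of Ross et al. (2011, Theorem 2.2), on which the original relies.

One could instead read $Q_t(s,\pi^\star)$ as an average over $a^\star$. The two readings coincide for a deterministic expert. They also coincide for an optimal expert, as Brantley et al. call $\pi^\star$, because all its actions at a state have the same $Q$-value. For general stochastic experts, the averaged reading makes the original statement false (Appendix B). We therefore use (1), and allow any expert.

## 3 Algorithm

DRIL first obtains an ensemble $\pi_1,\dots,\pi_E$ by minimizing $J_{\rm BC}$. The uncertainty cost $C_{\rm U}(s,a)$ is the variance of $\pi_i(a|s)$ when $i$ is uniform on $\{1,\dots,E\}$. The learner $\hat\pi$ is then obtained by minimizing

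$$J_{\rm alg}(\pi)=J_{\rm BC}(\pi)+\mathbb E_{s\sim d_\pi,\,a\sim\pi(\cdot|s)}[C_{\rm U}(s,a)].$$

Like the original theorem, ours concerns these population objectives with the unclipped cost.

## 4 Analysis

### 4.1 Coverage Coefficient

The following assumptions and definition are those of Brantley et al. (2020).

**Assumption 1.** *(Realizability)* $\pi^\star\in\Pi$.

**Assumption 2.** *(Optimization Oracle) Each minimization in Section 3 returns a member of $\Pi$ whose objective is within $\epsilon$ of the minimum over $\Pi$.*

**Definition 1.** *For $\mathcal U\subseteq\mathcal S$, let*

$$\alpha(\mathcal U)=\sup_{\pi\in\Pi,\ s\in\mathcal U}\frac{d_\pi(s)}{d_{\pi^\star}(s)},\qquad \beta(\mathcal U)=\inf_{s\notin\mathcal U,\ a\in\mathcal A}C_{\rm U}(s,a),\qquad \kappa=\inf_{\mathcal U\subseteq\mathcal S}\frac{\alpha(\mathcal U)}{\beta(\mathcal U)}.$$

In degenerate cases we set $0/0=\alpha(\emptyset)=\beta(\mathcal S)=1$. Thus $\beta\le1\le\alpha$ always, as the original proof also requires. We take $\kappa$ finite, since otherwise the bound is vacuous.

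### 4.2 Regret Bound

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and that (1) holds at every step $t$ and every state $s$ that $\hat\pi$ can reach at that step. Then*

$$J_{\rm C}(\hat\pi)\le J_{\rm C}(\pi^\star)+2u\kappa\epsilon T.$$

The proof is in Appendix A. The idea is that, up to a factor $\kappa$, one of the two training costs pays for the learner's error at each state. The following example, which the proof does not use, shows that no smaller constant is possible.

**Example 1.** Fix $E\ge2$ and $T>3E$, and put

$$\epsilon=\frac1{3E},\qquad b=\frac{E-1}{E^2},\qquad q=\frac13+\frac{\epsilon-1/T}{b}\in\Big[\frac13,1\Big].$$

There is a start state $s_0$, and there are absorbing states $g,y,x_1,\dots,x_E$. The actions are 0 and 1, the cost is $C(s,a)=a$, and $\Pi$ contains all policies. The expert always plays 0, so $u=1$. From $s_0$, action 0 leads to each $x_i$ with probability $\epsilon$, and action 1 leads to $y$ with probability $q$. All remaining probability goes to $g$.

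Let each $\pi_i$ play 1 at $x_i$, let $\pi_1$ also play 1 at $y$, and let them play 0 otherwise. Then $J_{\rm BC}(\pi_i)\le\epsilon$, and $C_{\rm U}$ equals 0 on $\mathcal U=\{s_0,g\}$ and $b$ elsewhere. No policy leaves $\mathcal U$ less often than the expert. Hence $\alpha(\mathcal U)=1$, $\kappa\le1/b$, and $\pi^\star$ minimizes $J_{\rm alg}$.

Let $\hat\pi$ play 1 exactly at $s_0$ and $y$. It is a valid oracle output, because

$$J_{\rm alg}(\hat\pi)-J_{\rm alg}(\pi^\star)=\tfrac1T+\big(1-\tfrac1T\big)\,b\,\big(q-\tfrac13\big)\le\epsilon.$$

Its regret is $1+q(T-1)\ge qT$. The ratio of the regret to $u\kappa\epsilon T$ is therefore at least $qb/\epsilon=2-1/E-3E/T$, which tends to 2 when $T=E^2\to\infty$.

## 5 Related Work

The closest work is Brantley et al. (2020), which contains the only earlier proof known to us. The coefficient $\kappa$, the distinction between covered and uncertain states, the inequality $J_{\exp}\le\kappa J_{\rm alg}$ and the use of the expert as a comparator are all due to them. Our contribution is the shorter derivation and the sharp constant. The later studies of DRIL by Arulkumaran & Lillrank (2021) and Petrazzini & Antonelo (2026) are empirical.

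Ross et al. (2011), building on Ross & Bagnell (2010), showed that small on-policy error gives regret linear in $T$. Step (a) of our proof is their argument, written for total variation. The telescoping identity in it is the performance difference lemma of Kakade & Langford (2002).

Density ratio bounds such as $\alpha$ appear in the analysis of fitted value iteration (Munos & Szepesvári, 2008). Spencer et al. (2021) bound the regret of behavioral cloning by a short change of measure when the ratio is bounded at every state. Step (b) uses the same change of measure at covered states, and the uncertainty cost at the others. Step (d) uses the textbook fact that the mean minimizes squared error.

## 6 Conclusion

The DRIL regret bound follows from the standard telescoping argument and two pointwise inequalities, with the optimal constant 2. The proof also shows that the product $\alpha\cdot(1/\beta)$ in the definition of $\kappa$ can be replaced by the larger of its two factors.

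## A Proofs

*Proof of Theorem 1.* Fix $\mathcal U$ such that $K=\max\{\alpha(\mathcal U),1/\beta(\mathcal U)\}$ is finite. Since $K\le\alpha(\mathcal U)/\beta(\mathcal U)$, it suffices to show

$$J_{\rm C}(\hat\pi)-J_{\rm C}(\pi^\star)\overset{(a)}{\le}uT\,J_{\exp}(\hat\pi)\overset{(b)}{\le}uTK\,J_{\rm alg}(\hat\pi)\overset{(c)}{\le}uTK\big(J_{\rm alg}(\pi^\star)+\epsilon\big)\overset{(d)}{\le}2uTK\epsilon.$$

**(a)** Let $V_t(s)=\mathbb E_{a\sim\pi^\star(\cdot|s)}[Q_t(s,a)]$ and $V_{T+1}=0$. Telescoping along a trajectory of $\hat\pi$ gives

$$J_{\rm C}(\hat\pi)-J_{\rm C}(\pi^\star)=\sum_{t=1}^T\mathbb E\big[C(s_t,a_t)+V_{t+1}(s_{t+1})-V_t(s_t)\big]=\sum_{t=1}^T\mathbb E\big[Q_t(s_t,a_t)-V_t(s_t)\big].$$

The distribution $\hat\pi(\cdot|s)$ arises from $\pi^\star(\cdot|s)$ by moving mass $\ell_{\hat\pi}(s)$. By (1), this raises the mean of $Q_t(s,\cdot)$ by at most $u\,\ell_{\hat\pi}(s)$. So term $t$ is at most $u\,\mathbb E[\ell_{\hat\pi}(s_t)]$, and these bounds sum to $uTJ_{\exp}(\hat\pi)$.

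**(b)** Sum over $s$ the inequality

$$d_{\hat\pi}(s)\,\ell_{\hat\pi}(s)\le K\,d_{\pi^\star}(s)\,\ell_{\hat\pi}(s)+K\,d_{\hat\pi}(s)\,\mathbb E_{a\sim\hat\pi(\cdot|s)}[C_{\rm U}(s,a)].$$

For $s\in\mathcal U$ the first term on the right suffices, since $d_{\hat\pi}(s)\le Kd_{\pi^\star}(s)$. For $s\notin\mathcal U$ the second suffices, since $\ell_{\hat\pi}(s)\le1\le KC_{\rm U}(s,a)$ for all $a$.

**(c)** This is the oracle guarantee for $\hat\pi$, compared with $\pi^\star\in\Pi$.

**(d)** A variance is at most the mean squared distance to any point, and $|\pi_i(a|s)-\pi^\star(a|s)|\le\ell_{\pi_i}(s)\le1$. Hence

$$C_{\rm U}(s,a)\le\frac1E\sum_{i=1}^E\big(\pi_i(a|s)-\pi^\star(a|s)\big)^2\le\frac1E\sum_{i=1}^E\ell_{\pi_i}(s).$$

Average over the expert's states and actions. As $J_{\rm BC}(\pi^\star)=0$, we get $J_{\rm alg}(\pi^\star)\le\frac1E\sum_iJ_{\rm BC}(\pi_i)$, which is at most $\epsilon$ by the oracle guarantee for the $\pi_i$. $\square$

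## B Importance of Comparing Individual Actions

Only step (a) uses (1), and (a) is the inequality that Brantley et al. cite. Our bound therefore holds in every instance in which that cited inequality does.

Suppose now that we assume only the averaged condition $Q_t(s,a)-V_t(s)\le u$, and that the expert is both stochastic and suboptimal. Then the original conclusion can fail.

Take $T=1$, a start state $s_0$, an unvisited state $s_1$, actions 0 and 1, and $C(s,a)=a$. Let $\Pi$ contain all policies. The expert plays 0 with probability $\epsilon$ in both states, so the averaged condition holds with $u=\epsilon$. Take two ensemble members that equal the expert at $s_0$ and play opposite deterministic actions at $s_1$. Both have zero cloning loss, and $\mathcal U=\{s_0\}$ gives $\kappa\le4$.

The policy that always plays 1 has $J_{\rm alg}=\epsilon$, so the oracle may return it. Its regret is $\epsilon$, whereas $3u\kappa\epsilon T\le12\epsilon^2$. The bound thus fails for $0<\epsilon<1/12$, and letting $\epsilon\to0$ shows that no other constant in place of 3 repairs it.
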